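# Label Complexity of Evaluating a Mixture Model for Semi-Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Dan et al. (2018) reduce $K$-class semi-supervised learning (SSL) to matching the classes with the decision regions of a mixture $\Lambda$ learned from unlabeled data. Their error bound involves the Wasserstein distance from $\Lambda$ to the unknown true mixture. We ask how accurately $n$ labels can determine this distance, or the error of the best assignment of classes to regions. The plug-in estimator of the latter has error $\sqrt{K/n}$, and the two-class theory suggests that a factor $\sqrt{\log K}$ can be saved. We prove that no power of $\log K$ can be saved: for all $n\ge K$ the minimax error is $\sqrt{K/n}\,(\log K)^{-o(1)}$. The lower bound applies to both quantities, and it holds with balanced classes, unlimited unlabeled data and a known Bayes error. We also show that consistent estimation is possible with fewer labels than classes, precisely when $n\ge K^{1-o(1)}$. The main tool is a family of bounded-degree graphs whose matching number cannot be approximated to within $\varepsilon$ per vertex by polynomials of degree $\exp(c\log^2(1/\varepsilon))$.

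## 1 Introduction

One approach to SSL fits a mixture $\Lambda$ to the unlabeled data and uses the labels only to name its components (Castelli and Cover, 1995). Dan et al. (2018) allow $K$ classes and a mixture that differs from the true one, $\Lambda^*$. Under gap conditions, $O(K\log K)$ labels recover the correct assignment. By their Theorem 4.7, the resulting classifier then has excess risk $O(W_1(\Lambda,\Lambda^*))$. They also use this distance to say when SSL is preferable to supervised learning.

Unlabeled data cannot reveal $W_1(\Lambda,\Lambda^*)$, so a guarantee that the learner can check must be paid for in labels. The error of a *given* assignment can be estimated to within $\varepsilon$ from $O(\varepsilon^{-2})$ labels. The quality of the *mixture*, however, is a minimum over $K!$ assignments. This raises three questions.

- **(a)** *Is evaluating a mixture much cheaper than using it?* An assignment within $\varepsilon$ of the best can be learned from $O(K/\varepsilon^2)$ labels. In other problems, the best achievable error can be estimated well before it can be attained (Kong and Valiant, 2018).
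- **(b)** *Can a mixture be evaluated before most classes have been seen?*
- **(c)** *Do the gap conditions change the answer?*

The closest earlier results concern two classes on $K$ cells, where the optimal error is an affine function of an $L_1$ distance. Its minimax estimation error is of order $\sqrt{K/(n\log K)}$ for $K/\log K\lesssim n\le K^{O(1)}$ (Valiant and Valiant, 2011; Jiao et al., 2018). The lower bounds match moments one coordinate at a time (Lepski et al., 1999; Cai and Low, 2011). Applied to pairs of classes in our problem, that method gives a bound of at most the same order. For balanced classes and fixed $\varepsilon$, it shows only that $K^{1-O(\varepsilon)}$ labels are needed.

Two other lines of work are related. Kapralov et al. (2020) give nearly linear lower bounds for estimating matching size from random edges. Their graphs are irregular, which here would mean unbalanced marginals. In the estimation of transport costs (Niles-Weed and Rigollet, 2022), the cost is known and the marginals are sampled. In our problem the marginals are known and the cost matrix is sampled. Every edge of a hard instance therefore uses up probability mass, and for $n\approx K$ we need a sparse construction.

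**Contributions.** We answer (a) negatively at fine accuracy, with a lower bound that exceeds the two-class rate by a factor $(\log K)^{1/2-o(1)}$ and matches the plug-in estimator up to $(\log K)^{o(1)}$. We answer (b) positively and locate the threshold for consistency. For (c), we show that under the majority-vote gap condition, a saving of almost $\sqrt{\log K}$ returns at $n=K$.

## 2 Evaluation as a matching problem

**Mixtures and assignments.** We use the notation of Dan et al. (2018). A mixing measure $\Lambda$ has weights $\lambda_b$ and densities $f_b$ for $b\in[K]$, with atoms counted with multiplicity. Its decision region $\mathcal D_b$ is the set where $\lambda_bf_b$ is largest. For a permutation $\pi$, the classifier $g_{\Lambda,\pi}$ predicts $j$ on $\mathcal D_{\pi(j)}$. The true mixing measure $\Lambda^*$ consists of the class probabilities and the class conditionals $f_j^*$. The distance $W_1$ uses total variation as its ground metric.

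The learner knows $\Lambda$ and the law of $X$, and observes $n$ i.i.d. labeled samples. We consider *balanced* problems, in which every class and every region has probability $1/K$. The matrix
$$P_{bj}=K\,\mathbb P(X\in\mathcal D_b,\ Y=j)$$
is then doubly stochastic.

**Oracle error.** Let $\operatorname{mw}(P)$ be the maximum weight of a matching between the rows and columns of $P$. The *oracle error* of $\Lambda$ is
$$\mathcal E=\min_\pi\mathbb P(g_{\Lambda,\pi}(X)\ne Y)=1-\operatorname{mw}(P)/K .$$
Thus $1-\mathcal E$ is the usual clustering accuracy (Meilă and Heckerman, 2001). Let $\mathcal R(n,K)$ be the minimax value of $\mathbb E|\widehat{\mathcal E}-\mathcal E|$ over balanced problems.

**Canonical problems.** Every doubly stochastic matrix $P$ arises from a balanced problem. Let $f_b$ be uniform on $[b-1,b)$, let $f_j^*=\sum_bP_{bj}f_b$, and let all weights be $1/K$. Then $\Lambda$ and $\Lambda^*$ give $X$ the same density, and $d_{\rm TV}(f_b,f_j^*)=1-P_{bj}$. By Birkhoff's theorem,
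$$W_1(\Lambda,\Lambda^*)=\mathcal E. \tag{1}$$
The Bayes error is $1-K^{-1}\sum_b\max_jP_{bj}$. Our lower bounds use only canonical problems, so they apply to both sides of (1).

Throughout, $c$ and $C$ are positive universal constants that may change from line to line, and
$$D=3+\frac{\log K}{\log(e+K/n)} .$$
We have $D\asymp\log K$ for $n\ge K$, and $D\to3+1/\gamma$ for $n=K^{1-\gamma}$ as $K\to\infty$.

## 3 Three estimators

**Plug-in.** Let $\widehat P$ be the empirical version of $P$, and set $\widehat{\mathcal E}_{\rm plug}=1-\operatorname{mw}(\widehat P)/K$. This can be computed by the Hungarian algorithm.

For the other two estimators we assume $n\le K$, discarding samples otherwise. Draw $n'\sim\mathrm{Poi}(n/2)$. If $n'>n$, output $0$. Otherwise use the first $n'$ samples and clip the estimate to $[0,1]$. Let $N_e$ be the number of these samples in entry $e=(b,j)$, and let $t=n/(2K)$.

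**Partition function.** Fix an integer $\beta\ge2$ and let $\omega_e=(1+P_e/\beta)^{\beta^2}-1$. The theorem of Heilmann and Lieb (1972) states that the generating polynomial of the matchings of a graph with nonnegative edge weights has only real roots. Hence
$$Z(x)=\sum_{\text{matchings }M}x^{|M|}\prod_{e\in M}\omega_e=\prod_{i=1}^K(1+x\theta_i),\qquad\theta_i\ge0 .$$
The power sums $S_j=\sum_i\theta_i^j$, with $S_0=K$, are polynomials in $P$. Let $h=\lceil4e^\beta\rceil+1$ and define $a_0,\dots,a_h$ by
$$\sum_{j=0}^ha_j\theta^j=\log h-\sum_{l=1}^h\frac1l\Big(1-\frac{1+\theta}h\Big)^l. \tag{2}$$
Obtain $\widehat S_j$ from $S_j$ by replacing each power $P_e^l$ with $N_e(N_e-1)\cdots(N_e-l+1)/t^l$. Set
$$\widehat{\mathcal E}_{\rm part}=1-\frac1{\beta K}\sum_{j=0}^ha_j\widehat S_j .$$

**Row-wise.** Fix an integer $s\ge1$ and let $q=\mathbb P(\mathrm{Poi}(t)\ge s)$. If region $b$ contains at least $s$ samples, let $V_b$ be the largest label frequency among the first $s$ of them. Otherwise let $V_b=0$. Set $\widehat{\mathcal E}_{\rm row}=1-(Kq)^{-1}\sum_bV_b$.

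## 4 Statistical results

### 4.1 Lower bound

**Theorem 4.1.** *For all sufficiently large $K$ and all $n\ge1$, there are priors $\Pi_0,\Pi_1$ on canonical problems with the following properties.*

1. *All problems in the two supports have the same mixture $\Lambda$, the same law of $X$ and the same Bayes error.*
2. *The laws of $n$ labeled samples under the two priors are within total variation distance $2/K$.*
3. *On the support of $\Pi_\sigma$, the quantity $\mathcal E=W_1(\Lambda,\Lambda^*)$ equals a constant $e_\sigma\le0.02$, and*
$$e_0-e_1\ge c\,\min\{1,\sqrt{K/n}\}\;e^{-C\sqrt{\log D}}. \tag{3}$$

*If $n\ge Ke^{\sqrt{\log K}}$, the priors can be chosen so that*
$$e_0-e_1\ge\sqrt{K/n}\,(\log\log K)^{-C}. \tag{4}$$
*In both cases $\mathcal R(n,K)\ge(e_0-e_1)/4$.*

The hard mixtures are good ones: each has an assignment with accuracy at least $98\%$. Since the Bayes error is fixed, the bound also applies to estimating the excess risk of the best assignment.

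### 4.2 Upper bounds

**Theorem 4.2.** *For all $n\ge1$ and $K\ge2$,*
$$\mathcal R(n,K)\le\min\Big\{\sqrt{\frac Kn},\ \frac{C\log\log D}{\log D}\Big\}.$$

The first bound comes from $\widehat{\mathcal E}_{\rm plug}$ and the second from $\widehat{\mathcal E}_{\rm part}$. Together with (3), the theorem gives
$$\mathcal R(n,K)=\sqrt{K/n}\,(\log K)^{-o(1)}\qquad\text{uniformly in }n\ge K .$$

The condition $\Delta_{\rm MV}>0$ of Dan et al. (2018) says that a single permutation gives every region its most likely label. It makes evaluation strictly easier.

**Proposition 4.3.** *Over balanced problems with $\Delta_{\rm MV}>0$, the minimax risk is at most $C\sqrt{\log D/D}$.*

At $n=K$ this is $(\log K)^{-1/2+o(1)}$, compared with $(\log K)^{-o(1)}$ without the condition.

### 4.3 Sample complexity

Let $n^*(\varepsilon,K)$ be the least $n$ with $\mathcal R(n,K)\le\varepsilon$. Since $\mathcal R$ is nonincreasing in $n$, substituting into Theorems 4.1 and 4.2 gives the following.

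**Corollary 4.4.** *As $K\to\infty$, we have $\mathcal R(n,K)\to0$ if and only if $n\ge K^{1-o(1)}$. Moreover, the following hold for large $K$.*

1. *For each sufficiently small fixed $\varepsilon$,*
$$K^{1-\exp(-c\log^2(1/\varepsilon))}\le n^*\le K^{1-\exp(-C\varepsilon^{-1}\log(1/\varepsilon))}.$$
2. *If $\varepsilon\le(\log K)^{-a}$ for a fixed $a>0$, then*
$$K\varepsilon^{-2}e^{-C\sqrt{\log\log K}}\le n^*\le\lceil K\varepsilon^{-2}\rceil .$$
3. *If $\varepsilon\le e^{-\sqrt{\log K}}$, then $n^*\ge K\varepsilon^{-2}(\log\log K)^{-C}$.*

**Comparison to learning.** At fixed accuracy, a mixture can be evaluated after seeing a vanishing fraction of the classes. Once $\varepsilon$ is any negative power of $\log K$, evaluation needs as many labels as suffice to learn an $\varepsilon$-optimal assignment, up to a factor $(\log K)^{o(1)}$.

### 4.4 Discussion

**A consequence for graph algorithms.** In bounded-degree graphs, the matching number can be estimated to within $\varepsilon$ per vertex with $\exp(\mathrm{poly}(1/\varepsilon))$ queries (Yoshida et al., 2009). Behnezhad et al. (2023) prove exponential lower bounds for local algorithms that must produce the matching. Our construction applies to estimating its size alone, at constant degree, and even with quantum queries.

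**Corollary 4.5.** *For every small $\varepsilon>0$ there are arbitrarily large bipartite graphs of maximum degree at most $19$, with a set of optional edges, for which the following holds. Any polynomial in the indicators of the optional edges that always approximates the matching number to within $\varepsilon|V|$ has degree at least $\exp(c\log^2(1/\varepsilon))$. The same lower bound holds for the number of queries to these indicators made by a bounded-error randomized or quantum estimator.*

**What remains open.** We have not determined the $(\log K)^{o(1)}$ factor. At $n=K$, our bounds place $\mathcal R$ between $e^{-C\sqrt{\log\log K}}$ and $(\log\log K)^{-1+o(1)}$. The gap in Corollary 4.4(1) has the same source.

## 5 The hard instances

We hide one bit $\sigma$ in the value of a flow network and then encode the network in $P$.

A *network* is a finite acyclic directed graph with positive integer node capacities. It has $k$ *inputs*, which have capacity one and no incoming arcs, and some *outputs*, which have no outgoing arcs. Its *width* is the sum of all capacities. For $z\in\{0,1\}^k$, let $F(z)$ be the maximum flow from the inputs with $z_i=1$ to the outputs.

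A *gadget* is a network together with laws $\mu_0,\mu_1$ on $\{0,1\}^k$ such that $F=a+\sigma\Delta$ on the support of $\mu_\sigma$. We call $a$ the *offset* and $\Delta\ge1$ the *gap*, and note that $a+\Delta\le k$. The gadget is *$g$-private* if every $g$ coordinates have the same law under $\mu_0$ and $\mu_1$. This is bounded indistinguishability in the sense of Bogdanov et al. (2016).

The key lemma shows that the relative gap $\Delta/k$ need not decrease as the privacy $g$ grows.

**Lemma 5.1.** *For every integer $g\ge g_0$, where $g_0$ is a universal constant, there are two $g$-private gadgets with $k\le\exp(g^{20})$ inputs, gap at least $k/9$, and $\sum_iz_i=k/2$ on both supports. The* layered *gadget has out-degrees at most $3$ and width at most $g^{20}k$. The* direct *gadget has width at most $2k$.*

To describe noisy observations, fix a channel and pass each input bit through it independently. The *advantage* of a gadget is the total variation distance between the two resulting laws.

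**Lemma 5.2.** *Consider an inner gadget with $N$ inputs, gap $\Delta$, width $w$ and advantage $\tau$, and a $g$-private outer gadget with $k$ inputs, gap $\Delta_{\rm o}$ and width $w_{\rm o}$. They can be composed into a gadget with $kN$ inputs, gap $\Delta\Delta_{\rm o}$, width $w'$ and advantage $\tau'$, where*
$$\frac{w'}{kN}\le\frac wN+1+\frac{w_{\rm o}}k,\qquad\tau'\le(k\tau)^g .$$
*If both gadgets have out-degrees at most $3$, so does the composite. If the inner gadget is $g'$-private, the composite is $((g+1)(g'+1)-1)$-private.*

Each level of composition thus loses only a factor $9$ in relative gap, and the widths per input add. With $g$ doubling at each level, $L$ levels give privacy $e^{\Omega(L^2)}$ at a cost of $e^{O(L)}$.

The last two lemmas turn a network into a classification problem. Let $H$ be a bipartite graph with marked right vertices $v_1,\dots,v_N$. Form $H_z$ by adding left vertices $s_1,\dots,s_N$ and the edges $s_iv_i$ with $z_i=1$. Write $\operatorname{mm}$ for the matching number.

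**Lemma 5.3.** *For every network of width $w$ there is such a graph $H$, with at most $Cw$ vertices and maximum degree at most $w$, for which $\operatorname{mm}(H_z)-F(z)$ is constant. If the network has out-degrees at most $3$, the maximum degree can instead be taken to be at most $18$.*

**Lemma 5.4.** *Suppose that $H$ has maximum degree $\Gamma\ge1$, that $|V(H)|+2N\le K/100$, and that $0<u\le1/(8\Gamma)$. There are doubly stochastic $K\times K$ matrices $P(z)$ with the following properties.*

1. *$\operatorname{mw}(P(z))=\mathrm{const}+u\operatorname{mm}(H_z)+u\sum_iz_i$, and this is at least $0.98K$.*
2. *$\sum_b\max_jP_{bj}(z)$ depends only on $\sum_iz_i$.*
3. *Each bit $z_i$ controls four entries of its own. They are at least $1/4$ when $z_i=0$ and change by $\pm u$ when $z_i=1$. No other entry depends on $z$.*

## Appendix A: Proofs

### A.1 Proof of Theorem 4.1

We may assume $g_0\ge2^{100}$. Let $u=c_0\min\{1,\sqrt{K/n}\}$ for a small constant $c_0$.

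First suppose that the sample size is $\mathrm{Poi}(n)$. The entry counts are then sufficient, and they are independent $\mathrm{Poi}(nP_{bj}/K)$ variables. For the matrices of Lemma 5.4, each bit $z_i$ is seen only through its own four counts. This is our channel. Since $\mathrm{KL}(\mathrm{Poi}(x)\,\|\,\mathrm{Poi}(y))\le(x-y)^2/y$, its two output laws have divergence at most $16u^2n/K$. By Pinsker's inequality, their total variation distance is at most
$$3c_0\min\{1,\sqrt{n/K}\}=:e^{-\ell_0}.$$
Choose $c_0\le1/144$ small enough that $\ell_0\ge2g_0^{20}$ and $\ell_0\ge\frac12\log(e+K/n)$.

Start with the gadget consisting of one node, both input and output, with $z=\sigma$. Compose it successively with outer gadgets from Lemma 5.1 of privacy $g_1=g_0,g_2,\dots,g_L$. Set $\ell_l=\ell_{l-1}g_l/2$, and suppose that
$$2g_{l+1}^{20}\le g_l^{21}\quad\text{for all }l. \tag{5}$$
By induction, $\ell_{l-1}\ge2g_l^{20}$. Hence the $l$th outer gadget has at most $e^{\ell_{l-1}/2}$ inputs, and Lemma 5.2 shows that the advantage after $l$ steps is at most $e^{-\ell_l}$.

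The final gadget has $N$ inputs, where $\log N\le\sum_lg_l^{20}$, and gap $\Delta\ge9^{-L}N$. Exactly half of its inputs are on, because this holds in each first-level copy. Let $w$ be its width. We use two choices of parameters.

*Parameters for (3).* Use layered gadgets with $g_l=2^{l-1}g_0$, which satisfies (5). Take $L=\lceil\sqrt{2\log_2(4D)}\rceil$. Then
$$\ell_L\ge2^{L^2/2}\ell_0\ge4D\ell_0\ge2\log K .$$
Both $w/N$ and $\log N$ are at most $e^{CL}$. Since $L=O(\sqrt{\log\log K})$, we have $w=K^{o(1)}$. Lemma 5.3 gives a graph with $\Gamma\le18$, so $u\le1/(8\Gamma)$.

*Parameters for (4).* Use direct gadgets with $g_{l+1}=\min\{G,\lfloor g_l^{1.04}\rfloor\}$, where $G=\lfloor(\log K)^{1/50}\rfloor$. Again (5) holds. The sequence reaches $G$ in $O(\log\log G)$ steps, and after sixty further steps $\ell_L\ge2\log K$. Thus $L=O(\log\log\log K)$. Also $w/N\le1+3L$ and $\log N\le L(\log K)^{2/5}$. For large $K$, Lemma 5.3 gives $\Gamma\le w\le e^{\sqrt{\log K}/2}$. The assumption $n\ge Ke^{\sqrt{\log K}}$ then ensures $u\le1/(8\Gamma)$.

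In either case, take $r=\lfloor cK/w\rfloor$ disjoint copies of the graph, with $c$ small enough for Lemma 5.4. Let $\Pi_\sigma$ be the law of $P(z)$ when the copies receive independent inputs from $\mu_\sigma$. Since $\sum_iz_i$ is fixed, Lemma 5.4 gives property 1 and shows that $\mathcal E$ equals a constant $e_\sigma\le0.02$ under $\Pi_\sigma$. Moreover,
$$e_0-e_1=\frac{ur\Delta}K\ge c\,u\,9^{-L}\,\frac Nw .$$
The two choices of parameters give (3) and (4).

The two Poissonized experiments are within total variation distance $re^{-\ell_L}\le1/K$. Their sample size is independent of $\sigma$ and is at least $n$ with probability at least $1/2$. Keeping the first $n$ samples on this event proves property 2.

Finally, $|\widehat{\mathcal E}-e_0|+|\widehat{\mathcal E}-e_1|\ge e_0-e_1$. Every estimator therefore has average risk at least $(e_0-e_1)(1-2/K)/2$. ∎

### A.2 Proof of Theorem 4.2

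The weights of any matching under $P$ and $\widehat P$ differ by at most $\sum_b\max_j|\widehat P_{bj}-P_{bj}|$. The expectation of this sum is at most
$$\sum_b\Big(\sum_j\operatorname{Var}\widehat P_{bj}\Big)^{1/2}\le K\sqrt{K/n}.$$
This proves the first bound. It also shows that the empirically best assignment has expected error at most $\mathcal E+2\sqrt{K/n}$.

For the second bound we may assume $n\le K$, since replacing a larger $n$ by $K$ changes $D$ by a bounded factor. We may also assume that $D$ exceeds a large constant, so that $n\ge\sqrt K$. The event $n'>n$ has probability at most $2/n$, which is negligible. We therefore treat the $N_e$ as independent $\mathrm{Poi}(tP_e)$ variables.

Each $\widehat S_j$ is unbiased. For $N\sim\mathrm{Poi}(x)$, the falling factorials satisfy
$$\mathbb E[(N)_a(N)_b]=\sum_l\binom al\binom bl\,l!\,x^{a+b-l}.$$
Applying this to each pair of monomials gives, in multi-index notation,
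$$\operatorname{Var}\widehat S_j=\sum_{\alpha\ne0}\frac{P^\alpha}{t^{|\alpha|}\,\alpha!}\,\big(\partial^\alpha S_j(P)\big)^2 .$$

Let $s=h\beta^2$. By Lemma B.2, $S_j$ has nonnegative coefficients and degree at most $s$. If $0<|\alpha|\le s$ and $E$ is the support of $\alpha$, Taylor's formula gives
$$\partial^\alpha S_j(P)\le s!\,\big(S_j(P+1_E)-S_j(P)\big)\le s^{Cs}.$$
Taylor's formula also gives $\sum_\alpha P^\alpha\partial^\alpha S_j(P)/\alpha!=S_j(2P)\le2^sKh^h$. Hence $\operatorname{Var}\widehat S_j\le K(s/t)^{Cs}$.

The definition of $D$ implies that, for every $s\ge1$,
$$s\log(s/t)\le\frac{s(\log s+2)}{D-3}\log K. \tag{6}$$
Take $\beta=\lfloor\frac12\log D\rfloor$, so that $s=O(\sqrt D\log^2D)$. By (6), $\operatorname{Var}\widehat S_j\le K^{5/4}$. The standard deviation of $\sum_ja_j\widehat S_j$ is then at most $2hK^{5/8}\le K$. By Lemma B.2(3), the risk is $O(\log\beta/\beta)$. ∎

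### A.3 Proof of Proposition 4.3

Make the same reductions as in Section A.2. The gap condition gives $\operatorname{mw}(P)=\sum_b\max_jP_{bj}$. Each row independently receives at least $s$ samples with probability $q$. On that event, its first $s$ labels are i.i.d. from the row, so the conditional mean of $V_b$ is within $s^{-1/2}$ of $\max_jP_{bj}$. Thus $\widehat{\mathcal E}_{\rm row}$, before clipping, has bias at most $s^{-1/2}$ and variance at most $1/(Kq)$.

Take $s=\lfloor cD/\log D\rfloor$. By (6), $q\ge\frac12(t/s)^s\ge\frac12K^{-1/2}$, and the claim follows. ∎

### A.4 Proof of Corollary 4.5

Compose $L=\lfloor c\log(1/\varepsilon)\rfloor$ layered gadgets with $g_l=2^{l-1}g_0$, apply Lemma 5.3, and take any number of independent copies. The optional edges are the edges $s_iv_i$. The matching numbers under the two laws differ by at least $e^{-CL}|V|>2\varepsilon|V|$.

By Lemma 5.2, the two laws agree on every set of $\prod_lg_l\ge2^{L^2/2}$ coordinates. A polynomial of at most this degree has the same mean under both laws, so it cannot approximate the matching number. The acceptance probability of a $T$-query randomized or quantum algorithm is a polynomial of degree at most $2T$ (Beals et al., 2001), so the same argument bounds $T$. ∎

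### A.5 Proof of Lemma 5.1

The inputs will form a plane wave on a high-dimensional grid, and flow may move one step in each coordinate. When $\sigma=1$, this is enough to get from a crest to a trough. When $\sigma=0$, it barely changes the phase. The construction draws on the striped grids of Fischer et al. (2002), and on the idea of embedding a norm into transport costs by translating a smooth measure (Godefroy and Kalton, 2003).

**Step 1: the block.** All $o(1)$ terms are as $g\to\infty$. Set
$$m=2g,\qquad d=m^{17},\qquad B=m^9,\qquad\kappa=\lfloor d/(2\pi)\rfloor .$$
For $j\in\mathbb Z$ let $\nu_1(j)=(B-|j|)_+^2/A$, where $A=(2B^3+B)/3$ is the normalizing constant. Let $\nu=\nu_1^{\otimes d}$, with support $\Omega\subset\mathbb Z^d$. Put $k_0=2(2\kappa^3A)^d$.

The *layered block* has $k_0\nu(x)$ inputs of type $x$ for each $x\in\Omega$. It also has nodes $(x,i)$ for $x\in\Omega$ and $0\le i\le d$, arranged as follows.

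- Inputs of type $x$ point to $(x,0)$.
- Node $(x,i-1)$ points to $(x',i)$ whenever $x'$ agrees with $x$ outside coordinate $i$ and $|x_i'-x_i|\le1$.
- For $i<d$, node $(x,i)$ has capacity $k_0\nu(x)$.
- The nodes $(x,d)$ are the outputs and have capacity $k_0\nu(x)/2$.

The *direct block* omits layers $0,\dots,d-1$. It joins each input of type $x$ to every $(x',d)$ with $\|x'-x\|_\infty\le1$. The two blocks have widths at most $(d+2)k_0$ and $2k_0$, respectively.

**Step 2: the wave.** A *seed* is a pair $(\xi,J)$. Under hypothesis $\sigma$, the coordinates $\xi_1,\dots,\xi_d$ are i.i.d. from the law $\rho_\sigma$ of Lemma B.1, and $J$ is independent and uniform on $\{0,1,2,3\}$. With $\mathrm i=\sqrt{-1}$, let $p(v)=(1+\mathrm iv)(1-v^2/2)$ and
$$y(x)=\frac12+\frac12\operatorname{Re}\Big[\mathrm i^J\prod_{l=1}^dp(\xi_lx_l/\kappa)\Big].$$
For real $|v|\le1$ we have $|p(v)|^2=1-\frac34v^4+\frac14v^6\le1$ and $|p(v)-e^{\mathrm iv}|\le|v|^3$. Also $d(m^2B/\kappa)^3=O(1/m)$. Therefore $y(x)\in[0,1]$ and, uniformly in the seed and in $x\in\Omega$,
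$$y(x)=\frac12+\frac12\cos\Big(\frac{J\pi}2+\frac{\langle\xi,x\rangle}\kappa\Big)+o(1). \tag{7}$$
Averaging over $J$ gives
$$\mathbb E\,y(x)=\tfrac12,\qquad\mathbb E\big[y(x)(1-y(x))\big]=\tfrac18+o(1). \tag{8}$$

By the choice of $k_0$, the number $k_0\nu(x)y(x)$ is an integer. Switch on a uniformly random set of this many inputs of type $x$, independently for each $x$. Inputs of the same type are interchangeable, so the maximum flow depends only on the seed. Denote it by $k_0\Phi$. In the next two steps, flows are measured in units of $k_0$.

**Step 3: small flow when $\sigma=0$.** A path from type $x$ to output $(x',d)$ has $\|x-x'\|_\infty\le1$. By (7),
$$1\le(1-y(x))+y(x')+\eta,\qquad\text{where }\eta=\|\xi\|_1/(2\kappa)+o(1).$$
Sum this inequality over a path decomposition of the flow. At most $\nu(x)y(x)$ leaves type $x$, and at most $\nu(x')/2$ enters $(x',d)$. Hence
$$\Phi\le\sum_x\nu(x)\Big[y(x)(1-y(x))+\frac{y(x)}2\Big]+\eta .$$
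Lemma B.1 gives $\mathbb E\eta=o(1)$. By (8), $\mathbb E\Phi\le3/8+o(1)$ for both blocks.

**Step 4: large flow when $\sigma=1$.** Let $\zeta=\operatorname{sign}(\xi)$, and let $\zeta^{(i)}$ agree with $\zeta$ in the first $i$ coordinates and vanish in the others. Put $\underline\nu(x)=\min_{0\le i\le d}\nu(x+\zeta^{(i)})$. We claim that, uniformly in $\zeta$,
$$\sum_x\underline\nu(x)=1-o(1). \tag{9}$$

For $x\sim\nu$, the variables $U_l=(\nu_1(x_l+\zeta_l)/\nu_1(x_l))^{1/2}$ are independent, and $\mathbb EU_l^2\le1$. Since $\sum_j(\sqrt{\nu_1(j+1)}-\sqrt{\nu_1(j)})^2=2B/A$, we also have $\mathbb EU_l\ge1-3/(2B^2)$. As $d=o(B^2)$, it follows that $\prod_l\mathbb EU_l=1-o(1)$, and that the martingale $\prod_{l\le i}(U_l/\mathbb EU_l)$ has final variance $o(1)$. By Doob's maximal inequality, $\underline\nu(x)/\nu(x)=\min_i\prod_{l\le i}U_l^2$ tends to one in probability. This proves (9).

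From type $x$, send $\nu(x)\min\{y(x),\frac12\}$ along the straight path $(x,0),\dots,(x,d)$. If $\underline\nu(x)>0$, also send
$$\underline\nu(x)\min\big\{(y(x)-\tfrac12)_+,\ (\tfrac12-y(x+\zeta))_+\big\}$$
along the shifted path $(x+\zeta^{(i)},i)_{0\le i\le d}$.

This flow is feasible. Type $x$ sends at most $\nu(x)y(x)$. A node $(x',i)$ lies on one straight path and at most one shifted path, and each carries at most $\nu(x')/2$. At an output, the two amounts total at most
$$\nu(x')\big[\min\{y(x'),\tfrac12\}+(\tfrac12-y(x'))_+\big]=\nu(x')/2 .$$
The same amounts can be sent in the direct block.

The supply left unsent is at most
$$1-\sum_x\underline\nu(x)+\max_{x,\,x+\zeta\in\Omega}|y(x)+y(x+\zeta)-1| .$$
By (7), the maximum is at most $\frac12\big|\|\xi\|_1/\kappa-\pi\big|+o(1)$. By Lemma B.1, $\|\xi\|_1/\kappa$ has mean $\pi+o(1)$ and standard deviation at most $m^2\sqrt d/\kappa=o(1)$. Together with (8) and (9), this gives $\mathbb E\Phi\ge1/2-o(1)$.

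**Step 5: making the flow deterministic.** Let $Q$ be as in Lemma B.1 and put $r=4Q^d$. For each $\sigma$ there is a list of $r$ seeds whose empirical distribution is exactly the law of the seed. The gadget consists of $r$ disjoint blocks, which receive the seeds on this list in uniformly random order. Given the seeds, the blocks choose their inputs independently.

The gadget has $k=rk_0$ inputs, and $\log k=O(m^{19}\log m)\le g^{20}$ for large $g$. Its flow is exactly $k\,\mathbb E\Phi$, so the gap is at least $k(1/8-o(1))\ge k/9$. By (8), exactly $k/2$ inputs are on. The width bounds follow from Step 1.

**Step 6: privacy.** It suffices to show that any set of at most $g$ inputs is entirely on with the same probability under both hypotheses. Suppose the set has $b_1,\dots,b_l$ inputs in $l$ distinct blocks.

Given the seed $\chi$ of the $i$th of these blocks, its $b_i$ inputs are all on with some probability $\Psi_i(\chi)$. This is a product of hypergeometric probabilities, and hence a polynomial of degree at most $b_i$ in the values $y(x)$. The probability we seek is the average of $\prod_i\Psi_i(\chi_{j_i})$ over distinct positions $j_1,\dots,j_l$ in the list. By inclusion–exclusion, it is a fixed polynomial in the sums
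$$\sum_{j=1}^r\prod_{i\in I}\Psi_i(\chi_j)=r\,\mathbb E\prod_{i\in I}\Psi_i(\xi,J),\qquad I\subseteq[l].$$
For fixed $J$, each product has degree at most $3g\le2m$ in every coordinate of $\xi$. These coordinates are independent, and their moments up to order $2m$ do not depend on $\sigma$. Neither, therefore, do the sums. ∎

### A.6 Proof of Lemma 5.2

Let $a$ be the inner offset. Multiply all capacities of the outer network by $\Delta$, and take $k$ copies of the inner network. Join each output of copy $i$ to outer input $i$ and to a new *drain* of capacity $a$, omitted if $a=0$. The outputs of the composite are the drains and the outer outputs. To generate its inputs, draw $z$ from the outer law $\mu_\sigma$, and then draw the inputs of copy $i$ independently from the inner law $\mu_{z_i}$.

Copy $i$ can deliver any amount up to $a+\Delta z_i$, divided freely between its two destinations. A copy with $z_i=0$ contributes at most $a$ in total. Each remaining drain takes at most $a$, and the copies with $z_i=1$ send at most $\Delta F_{\rm o}(z)$ through the outer network, where $F_{\rm o}$ is its flow function. All these bounds can be attained together. The maximum flow is therefore $ka+\Delta F_{\rm o}(z)$, and the gap is $\Delta\Delta_{\rm o}$.

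The width is $k(w+a)+\Delta w_{\rm o}$, which gives the stated bound because $a,\Delta\le N$. Former outputs now have out-degree at most two.

For the advantage, we use the reduction from noisy observations to random probing found in cryptography (Duc et al., 2014; see also Ananth et al., 2018). The two observation laws of an inner copy can be written as $(1-\tau)\mathsf Q+\tau\mathsf Q_0$ and $(1-\tau)\mathsf Q+\tau\mathsf Q_1$. We may thus regard each copy as *exposed* with probability $\tau$, independently of $z$ and of the other copies. Unexposed copies reveal nothing about $z$. If at most $g$ copies are exposed, privacy shows that the observations have the same law under both hypotheses. Hence $\tau'\le\mathbb P(\mathrm{Bin}(k,\tau)\ge g)\le(k\tau)^g$.

Finally, a set of fewer than $(g+1)(g'+1)$ inputs has more than $g'$ members in at most $g$ copies. Its conditional law depends on at most $g$ coordinates of $z$, which proves the privacy claim. ∎

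### A.7 Proof of Lemma 5.3

Replace each node $v$, of capacity $c_v$, by $c_v$ copies, and replace each arc by all arcs between the corresponding copies. By integrality of maximum flows, $F(z)$ is the largest number of vertex-disjoint paths from active inputs to copies of outputs.

When the out-degrees are at most $3$, we connect the copies differently. Pippenger (1977) constructs, for every $l$, an acyclic graph with $l$ entries, $l$ exits, $O(l)$ arcs and maximum degree at most $16$, in which any $j$ entries can be joined to any $j$ exits by $j$ vertex-disjoint paths. Place such a graph in front of each non-input node $v$, with $l=c_v+\sum_{v'\to v}c_{v'}$. Give each copy of each predecessor $v'$ its own entry, and give each copy of $v$ its own exit. The values of $l$ sum to at most $4w$. Integer flows lift to disjoint paths and disjoint paths project to flows, so the path count is again $F(z)$.

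In either directed graph, make a right vertex $v^{\rm in}$ for every vertex $v$, and a left vertex $v^{\rm out}$ for every $v$ that is not a copy of an output. Add the edges $v^{\rm out}v^{\rm in}$, which form a matching $M_0$, and an edge $v^{\rm out}\tilde v^{\rm in}$ for each arc $v\to\tilde v$. Mark the right vertices of the inputs.

The $M_0$-augmenting paths in $H_z$ correspond exactly to the directed paths from active inputs to outputs. Therefore $\operatorname{mm}(H_z)=|M_0|+F(z)$. The size and degree bounds follow from the construction. ∎

### A.8 Proof of Lemma 5.4

Use the left vertices of $H$ as rows and the right vertices as columns, with entry $u$ on each edge. For each $i$, add rows $s_i,o_i$ and columns $v_i',o_i$, with entries
$$\begin{array}{c|ccc}&v_i&v_i'&o_i\\\hline s_i&\frac14+uz_i&\frac14&\frac14-uz_i\\[2pt]o_i&\frac14-uz_i&0&\frac34+uz_i\end{array}$$
Pad with zeros to size $m\times m$, where $m=\lfloor K/100\rfloor$.

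All row and column sums are at most one and do not depend on $z$. Let $r_b$ and $c_j$ be their deficits from one, and let $T=\sum_br_b=\sum_jc_j\le m$. For each of $K-m$ new indices $f$, set
$$P_{bf}=\frac{r_b}{K-m},\qquad P_{fj}=\frac{c_j}{K-m},\qquad P_{ff}=1-\frac T{K-m}.$$
All remaining entries are zero. The matrix is doubly stochastic and has property 3. The maxima of rows $s_i$ and $o_i$ are $\frac14+uz_i$ and $\frac34+uz_i$, and the other rows are fixed. This gives property 2.

Each entry $(o_i,o_i)$ or $(f,f)$ is at least the sum of any other entry in its row and any other entry in its column. By an exchange argument, some optimal matching contains all of these entries. They contribute $K-m-T+\frac34N+u\sum_iz_i$, which is at least $0.98K$.

In the remaining matrix, row $s_i$ can always earn $\frac14$ from its private column $v_i'$. It earns $uz_i$ more by using $v_i$ instead. The best matching there has weight $N/4+u\operatorname{mm}(H_z)$, which proves property 1. ∎

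## Appendix B: Additional lemmas

### B.1 Moment matching

The interpolation nodes below are those of the dual polynomial for OR (Špalek, 2008), spread further apart.

**Lemma B.1.** *For each integer $m\ge2$ there are symmetric laws $\rho_0,\rho_1$ on the integers in $[-m^2,m^2]$ whose moments agree up to order $2m$, and which satisfy $\mathbb E_{\rho_\sigma}|\xi|=\sigma/2+o(1)$ as $m\to\infty$. Their probabilities have a common denominator $Q$ with $\log Q=O(m^2\log m)$.*

*Proof.* For $j\in[m]$, let $s_j=(mj)^2$ and $\gamma_j=\prod_{i\ne j}(1-s_i)/(s_j-s_i)$. Lagrange interpolation at the point $1$ gives $\sum_j\gamma_js_j^{l-1}=1$ for $1\le l\le m$. Moreover,
$$|\gamma_j|\le\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(m!)^2}{(m-j)!\,(m+j)!}\le2 .$$
Under $\rho_0$, let $|\xi|=mj$ with probability $(\gamma_j)_+/(2s_j)$. Under $\rho_1$, let $|\xi|=mj$ with probability $(\gamma_j)_-/(2s_j)$, and let $|\xi|=1$ with probability $1/2$. Put the remaining mass at zero and use a uniform sign.

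The values $mj$ carry total mass at most $2/m^2\le1/2$, and they contribute at most $\sum_j1/(mj)=o(1)$ to $\mathbb E|\xi|$. Odd moments vanish. For $1\le l\le m$, the moments of order $2l$ differ by $\frac12(1-\sum_j\gamma_js_j^{l-1})=0$. We may take $Q=4\prod_j\big(s_j\prod_{i\ne j}|s_j-s_i|\big)$. ∎

### B.2 Polynomial approximation of the matching weight

The next proof uses Godsil's (1981) expansion of the power sums $S_j$ over trees. Abért et al. (2016) used this expansion to estimate matching parameters from local statistics.

**Lemma B.2.** *In the notation of Section 3, let $s=h\beta^2$. For $1\le j\le h$, the polynomial $S_j$ has nonnegative coefficients and degree at most $s$ in $P$. Also $\sum_j|a_j|\le2h$. For every doubly stochastic $P$:*

1. *$S_j(P)\le Kh^j$;*
2. *$S_j(P+1_E)-S_j(P)\le s^{Cs}$ whenever $1_E$ is the indicator matrix of at most $s$ entries;*
3. *$\big|\sum_{j=0}^ha_jS_j(P)-\beta\operatorname{mw}(P)\big|\le K(1+\log(1+\beta))$.*

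*Proof.* Let $V$ be the set of $2K$ rows and columns. For $U\subseteq V$, let $Z_U$ be the matching polynomial restricted to $U$. Define the formal power series $R_{U,v}(x)=Z_{U-v}(-x)/Z_U(-x)$. Splitting matchings according to the partner of $v$ gives
$$R_{U,v}=\sum_{l\ge0}\Big(x\sum_{v'\in U-v}\omega_{vv'}R_{U-v,v'}\Big)^l. \tag{10}$$
Counting unmatched vertices gives $\sum_vZ_{V-v}(x)=2KZ(x)-2xZ'(x)$. Hence
$$\sum_v(R_{V,v}-1)=2\sum_{j\ge1}S_jx^j .$$

Without the vertex deletions, (10) is the recursion that counts homomorphisms of rooted plane trees. By induction, $2S_j$ is a polynomial in $\omega$ with nonnegative coefficients, and it is dominated coefficientwise by
$$\sum_T\sum_\varphi\prod_{e\in T}\omega_{\varphi(e)}. \tag{11}$$
Here $T$ ranges over the at most $4^j$ rooted plane trees with $j$ edges, and $\varphi$ ranges over homomorphisms from $T$ to the complete bipartite graph on $V$. Each $\omega_e$ is a polynomial of degree $\beta^2$ in $P_e$ with nonnegative coefficients. This proves the claims about the coefficients and degree of $S_j$.

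By convexity, $\omega_e\le e^\beta P_e$, so every row and column of $\omega$ sums to at most $e^\beta$. Summing (11) from the leaves inward gives $S_j\le K(4e^\beta)^j$ for every $j\ge1$. This proves part 1. Letting $j\to\infty$ also gives $\theta_i\le4e^\beta\le h-1$.

For part 2, only monomials containing an entry of $E$ change. In (11), such a monomial maps one of the $j+1$ tree vertices to one of at most $s$ rows. At $P+1_E$, the rows and columns of $\omega$ sum to at most $e^\beta+se^{2\beta}\le s^3$. The change is therefore at most $4^j(j+1)s\cdot s^{3j}\le s^{Cs}$.

For part 3, we have $1+\omega_e\ge e^{\beta P_e-1/2}$. Summing over the subsets of an optimal matching gives $Z(1)\ge e^{\beta\operatorname{mw}(P)-K/2}$. Conversely, $\omega_e\le\beta P_ee^{\beta P_e}$, so
$$Z(1)\le e^{\beta\operatorname{mw}(P)}\sum_M\prod_{e\in M}\beta P_e\le e^{\beta\operatorname{mw}(P)}(1+\beta)^K .$$
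On $[0,h-1]$, the polynomial (2) differs from $\log(1+\theta)$ by at most $\sum_{l>h}(1-1/h)^l/l\le1$. Since $\log Z(1)=\sum_i\log(1+\theta_i)$, part 3 follows.

Finally, the coefficients of $1-(1+\theta)/h$ have absolute sum one. Hence $\sum_j|a_j|\le\log h+\sum_{l\le h}1/l\le2h$. ∎
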